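# Population-Free Pareto Tracking Is Sample-Optimal Exactly up to Four Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-policy multi-objective reinforcement learning (MORL) must produce a good policy for every preference. Pareto tracking attempts this without a population: it moves a few policies along the Pareto front and never reloads those it has archived. We determine what this restriction costs. Consider a large tabular problem with $N$ state–action pairs, $m$ objectives and a fixed horizon. With memory for $P$ policies, the optimal number of interactions for serving all preferences within $\varepsilon$ is, up to logarithmic factors,
$$N\left(\varepsilon^{-2}+\varepsilon^{-m/2}P^{-\gamma_m}\right),\qquad \gamma_m=\frac{(m-1)^2+3}{4(m-1)}.$$
For $m\le4$, a population-free learner therefore obtains the whole front for the price of one policy. For $m\ge5$, every population-free learner pays polynomially more, and the formula gives the exact rate at which memory removes the excess. The upper bound uses ordinary episodes and needs no coverage or curvature assumption. The lower bound holds for all algorithms, even with a generative model.

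## 1 Introduction

When objectives conflict, different users need different policies. Multi-policy MORL therefore learns an archive of policies that approximates the Pareto front. Most practical methods evolve a large population, which consumes both memory and agent–environment interactions.

Zhao et al. (2026) proposed Multi-policy Pareto Front Tracking (MPFT) to remove the population. MPFT moves a few policies along the front, reuses experience through replay buffers, and writes its results to an archive. It consults the returns of archived policies but never trains them again. The reported savings are large, and the training schedule grows linearly with the number of objectives. However, the analysis concerns local convergence towards Pareto stationarity under a curvature assumption. Coverage of the front is supported only by experiments.

This leaves open the question behind the method: can a learner be population-free and sample-efficient, and still cover the front? We answer it for tabular problems. We give the learner a working memory of $P$ policy-sized tables and an archive that it cannot read. Populations, critics, models and replay buffers all count against the same budget. The case $P=1$ is *population-free*. Our contributions are as follows.

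- We design a multilevel tracking algorithm that covers the whole front. For $m\le4$ it is population-free and uses $\tilde O(N/\varepsilon^2)$ interactions, the cost of a single objective. Training its policies separately would cost $N\varepsilon^{-(m+3)/2}$.
- We prove that four objectives is the limit. For $m\ge5$, the population-free complexity is $\tilde\Theta(N\varepsilon^{-m/2})$. No population-free method can guarantee coverage at a cost linear in $m$.
- We give matching bounds for every memory budget (Theorem 5.1). For $m\ge5$ and $k=m-1$, the single-objective rate is reached at $P=\tilde\Theta(\varepsilon^{-2k(k-3)/(k^2+3)})$ and not before.

## 2 Related Works

**Multi-policy MORL.** Evolutionary methods repeatedly select stored policies for further training (Xu et al., 2020; Hu & Luo, 2024). MPFT removes this selection. Our model abstracts that design choice, although our algorithm differs from MPFT.

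**Sample complexity.** The closest theoretical work is by Wu et al. (2021). They show that $\tilde O(N/\varepsilon^2)$ episodes suffice for all preferences, with a factor linear in $m$. Their learner stores an empirical model, which can be as large as the data. Wang (2026) studies the generative setting, and Chen & Zhang (2026) study finite families of rewards. For a single reward, $O(N)$ stored numbers suffice for near-optimal learning (Zhang et al., 2020; Li et al., 2021). Memory–sample tradeoffs are known for other tasks, such as parity learning (Raz, 2016). We know of none for covering a Pareto front.

**Techniques.** Our algorithm combines multilevel estimation of parametric integrals (Heinrich, 2001) with one-sided variance-reduced backups (Sidford et al., 2018). Lemma 4.1 is a version for convex functions of the Macbeath-region covering of Arya et al. (2017), and we include a short proof. The exploration routine combines the stages of Zhang et al. (2020) with the $1/n$ bonuses of Ménard et al. (2021). The lower bound splits a run into epochs as in Borodin & Cook (1982). It uses nearly orthogonal ridge functions, as do the entropy bounds of Siegel & Xu (2024).

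## 3 Preliminaries

Constants $C,c>0$ depend only on $m\ge2$. The notation $\tilde O$ hides a factor $CH^{O(1)}\log^{C}(2N/\varepsilon)$, where $H$ is the horizon. We write $k=m-1$ and $\Omega_\rho=[-\rho,\rho]^k$.

### 3.1 Multi-Objective Markov Decision Process

The states of a multi-objective Markov decision process (MOMDP) lie in layers $1,\dots,H$, followed by a terminal state. Layer 1 consists of the initial state $s_1$. There are $N$ state–action pairs in total. A pair $e=(s,a)$ has a known reward $r_e\in[0,1/H]^m$ and an unknown distribution $p_e$ on the next layer. We write $p_ef$ for the mean of $f$ under $p_e$, and $J(\pi)\in[0,1]^m$ for the expected return of $\pi$.

We identify $x\in\mathbb R^k$ with the weight vector $(x,1-\sum_i x_i)$, allowing negative weights. Let $r_e(x)$ and $V^\pi(x,s)$ be the scalarized reward and value. Let $V(x,s)$ and $Q(x,e)$ be the optimal values, and put $\Phi(x)=V(x,s_1)$. As functions of $x$, $V^\pi$ is affine, $V$ is convex, and both are 1-Lipschitz for $\|\cdot\|_1$. Let $\pi_x$ be a deterministic policy that is optimal for $x$ from every state.

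A function $f\ge0$ on states is *$\pi$-excessive* if $p_{(s,\pi(s))}f\le f(s)$ for all nonterminal $s$. By the Bellman equations,
$$V(y,\cdot)-V^\pi(y,\cdot)\ \text{ is $\pi$-excessive for every } y. \tag{1}$$

### 3.2 Covering the Pareto Front

A set $\mathcal F$ of policies is an *$\varepsilon$-cover* if
$$\max_{\pi\in\mathcal F}\omega^\top J(\pi)\ge\max_\pi\omega^\top J(\pi)-\varepsilon$$
for every $\omega$ in the probability simplex. Its expected utility is then within $\varepsilon$ of optimal for every preference distribution. By the minimax theorem, every achievable return is also dominated, up to $\varepsilon$ in each objective, by a mixture of policies in $\mathcal F$.

### 3.3 Memory-Bounded Learners

An *$M$-bit learner* carries one of $2^M$ memory states from each interaction to the next. Its behavior may depend arbitrarily on this state, the current observation, the known rewards, the interaction count and a random seed. Between interactions it may append policies to an archive, which it cannot read. Computation is not charged.

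An *episodic* learner plays trajectories from $s_1$. A *generative* learner may sample from any $p_e$. Each observed transition is one interaction.

## 4 Multilevel Tracking Framework

### 4.1 Framework Overview

Suppose $x$ is a convex combination of preferences at distance $\delta$ whose critics are known. Interpolating these critics overestimates $V(x,\cdot)$ by a residual in $[0,\delta]$. If the preferences are well placed, the mean residual along an optimal trajectory is only $\delta^2$. Its variance is then at most $\delta^3$, so about $\delta^3/\varepsilon^2$ samples per pair correct it. There are $\delta^{-k}$ preferences at this scale, for a total of $\delta^{3-k}/\varepsilon^2$. Fine scales are thus no more expensive than coarse ones exactly when $k\le3$.

Placing preferences well requires a rough estimate of $\Phi$, so the algorithm runs in phases. A phase has an accuracy $\varepsilon\le1$ and a radius $\rho\ge1$. It receives a convex 1-Lipschitz function $F$ on $\mathbb R^k$ with
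$$|F-\Phi|\le2\varepsilon\quad\text{on }\Omega_{\rho+2}, \tag{2}$$
and returns such a function that is within $\varepsilon$ of $\Phi$ on $\Omega_\rho$. It has four stages.

1. *Build a tracking tree.* Choose target preferences and group them into a hierarchy of blocks.
2. *Track the critics.* Traverse the tree, retaining only the critics on the current path.
3. *Fill each leaf by replay.* Compute the policies of all its targets from one small buffer.
4. *Summarize the front.* Fit the next $F$ to one recorded value per target.

The three auxiliary results below are proved in Appendix A.

### 4.2 Stage 1: Build a Tracking Tree

For a convex function $f$ on $\mathbb R^k$, define
$$M_t(x)=\{u: f(x+u)+f(x-u)-2f(x)+\|u\|_2^2\le t\}.$$
This is a symmetric convex body inside the ball of radius $\sqrt t$. A *frame* of $M_t(x)$ is a tuple $u_1,\dots,u_k\in M_t(x)$ maximizing $|\det|$. By Cramer's rule, $M_t(x)\subseteq\{\sum_i y_iu_i:\|y\|_\infty\le1\}$. The frame measures the curvature of a convex function $g$ by
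$$\kappa(g)=\sum_{i=1}^k\big[g(x+u_i)+g(x-u_i)-2g(x)\big].$$

**Lemma 4.1 (Covering).** *Let $f$ be convex and $C$-Lipschitz, and let $t,\theta\in(0,1]$ and $\rho\ge1$.*

1. *If $v\in\frac18M_t(x)$, then $\frac14M_t(x)\subseteq M_t(x+v)\subseteq4M_t(x)$.*
2. *$\Omega_\rho$ is covered by at most $C(\rho/\theta)^kt^{-k/2}$ sets $x+\theta M_t(x)$ with $x\in\Omega_\rho$.*

Apply this lemma with $f=F$, $t=\varepsilon$ and a small constant $\theta=\theta_0$. The *targets* are the centers $x$ of the cover and their frame points $x\pm u_i$. There are $\tilde O(\varepsilon^{-k/2})$ targets, all in $\Omega_{\rho+1}$. Set
$$L=\min\{P^{1/k},\varepsilon^{-2/(k+3)}\},\qquad \delta_\ell=2^{1-\ell}/L\quad(\ell\ge1).$$
Let $d\ge1$ be the largest integer with $\delta_d^2\ge\varepsilon L^{(k-1)/2}$, and put $\delta=\delta_d$.

**Proposition 4.2 (Tracking Tree).** *There is a forest of blocks with levels $1,\dots,d$ and at most $C(\rho d2^\ell)^k$ blocks at level $\ell$. Every target is attached to one leaf, at level $d$. Each block $B$ has a center $x_B$, a frame $(u_i)$ with functional $\kappa_B$, and a set $X_B$ of at most $C(dL)^k$ preferences. The points $x_B\pm u_i$ and the set $X_B$ lie in $\Omega_{\rho+2}$.*

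*The requests of a leaf are its targets. The requests of any other block are the points of the sets $X_{B'}$ of its children. Each request $x$ of $B$ is the mean of a distribution $\lambda^x$ on $X_B$. Writing $I_Bg(x)=\sum_y\lambda^x(y)g(y)$, the following hold at level $\ell$.*

- *(a) $\lambda^x$ is supported within $\ell_1$-distance $\delta_\ell$ of $x$. Moreover, $I_BF(x)-F(x)\le\delta_\ell^2$ and $\kappa_B(F)\le kL^2\delta_\ell^2$.*
- *(b) Every convex $g$ satisfies $I_Bg(x)-g(x)\le\kappa_B(g)/L$.*
- *(c) If a convex $g\ge0$ vanishes at a target below $B$, then $\sum_i[g(x_B+u_i)+g(x_B-u_i)]\le4\kappa_B(g)$.*

### 4.3 Stages 2 and 3: Track the Critics and Fill the Leaves

Let $\iota=C\log(2N/\varepsilon)$, computed with the final accuracy and a sufficiently large constant.

**Lemma 4.3 (Exploration).** *For $n\le(2N/\varepsilon)^C$, there is an episodic procedure $\mathrm{Explore}(n)$ using $K=\tilde O(Nn)$ episodes and $\tilde O(N)$ bits. With probability at least $1-NKe^{-\iota}$, its visit counts $n_e$ satisfy $\mathbb E^\pi[1/(1+n_{e_h})]\le1/n$ for every policy $\pi$ and layer $h$. Here $e_h$ is the pair that $\pi$ visits in layer $h$.*

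For a small constant $c_0$, set
$$\delta_0=1+k(\rho+2),\quad b=\frac{c_0\varepsilon}{H^2d},\quad \eta_\ell=\frac b{\delta_\ell^2},\quad \zeta=\frac b{L\delta^2},\quad P'=\Big\lceil\frac{\iota}{\eta_d\zeta}\Big\rceil .$$
On $\Omega_{\rho+2}$ we have $|r_e(x)|\le\delta_0/H$ and $|V|\le\delta_0$. Let $B_1,\dots,B_d$ be the current path, and write $I_\ell=I_{B_\ell}$. For $s$ and $e$ in layer $h$, start from
$$I_0\hat V_0(x,s)=\delta_0\frac{H-h+1}H,\qquad I_0\hat Q_0(x,e)=r_e(x)+\delta_0\frac{H-h}H .$$
All values at the terminal state are zero.

*Step $\ell$* defines $\hat Q_{\ell+1}$ and $\hat V_{\ell+1}$ on $X_{B_{\ell+1}}$ if $0\le\ell<d$, and on the targets of $B_d$ if $\ell=d$. It treats layers $h=H,\dots,1$ in turn. When it reaches layer $h$, the residual
$$R_\ell(x,s)=I_\ell\hat V_\ell(x,s)-\hat V_{\ell+1}(x,s)$$
is already defined on layer $h+1$. The step runs $\mathrm{Explore}(\lceil8\iota\delta_\ell^3/b^2\rceil)$ afresh. For $e$ in layer $h$, let $\hat p_e$ be the empirical next-state distribution of this run, with $\hat p_e=0$ if $n_e=0$. Put
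$$\beta_{\ell,e}=\frac{8\iota\delta_\ell^3}{b(1+n_e)}.$$

*Tracking ($\ell<d$).* Compute $Y_\ell(x,e)=\hat p_eR_\ell(x,\cdot)$ by running sums.

*Replay ($\ell=d$).* Let the priority $w(s)$ be the maximum of $R_d(x,s)$ over the targets of the leaf, rounded up to a multiple of $b$. For each $e$, keep $n_e$, $\hat p_ew$, and $P'$ independent draws $s^{(j)}$ from the distribution proportional to $\hat p_e(s)w(s)$. To obtain these draws in one pass, replace each slot independently by a newly observed state $s$ with probability $w(s)$ divided by the running total of priorities. Set
$$Y_d(x,e)=(1+\eta_d)\,(\hat p_ew)\Big(\frac1{P'}\sum_{j=1}^{P'}\frac{R_d(x,s^{(j)})}{w(s^{(j)})}+2\zeta\Big),$$
with $Y_d=0$ if $\hat p_ew=0$.

In both cases put $U_\ell=(1+\eta_\ell)(Y_\ell+\beta_{\ell,e})$, and update
$$\hat Q_{\ell+1}=I_\ell\hat Q_\ell-U_\ell,\qquad \hat V_{\ell+1}(x,s)=\max\Big\{\max_a\hat Q_{\ell+1}(x,(s,a)),\ I_\ell\hat V_\ell(x,s)-2\delta_\ell\Big\}. \tag{3}$$
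The tables of level $d+1$ are never stored. They are recomputed from the buffer for one target at a time. Other tables and sums are stored to $O(\iota)$ bits per number, rounding in the direction that increases $U_\ell$. This adds at most $b$, which we regard as part of $U_\ell$.

**Algorithm 1 (Multilevel Tracking).** Set $F=0$. For $i=\lfloor\log_2(1/\varepsilon)\rfloor,\dots,0$, run the following phase with accuracy $2^i\varepsilon$ and radius $2i+1$.

1. Construct the targets and the forest from $F$.
2. Traverse the forest depth first. On entering a block of level $\ell+1$, execute step $\ell$. On leaving it, erase its tables.
3. At each leaf, execute step $d$. For each target $x$, record $\hat V_{d+1}(x,s_1)$ and archive the policy $\hat\pi_x$ that is greedy for $\hat Q_{d+1}(x,\cdot)$. Then erase the buffer.
4. Replace $F$ by a convex 1-Lipschitz function that matches the recorded values to within $2\theta_0$ times the phase accuracy. Stop if there is none.

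## 5 Sample and Space Complexity

**Theorem 5.1 (Memory–Sample Tradeoff).** *Let $m\ge2$, $P\ge1$ and $\varepsilon\in(0,1)$, and put*
$$n^\star=N\big(\varepsilon^{-2}+\varepsilon^{-m/2}P^{-\gamma_m}\big),\qquad\gamma_m=\frac{k^2+3}{4k}.$$

- *(a) Algorithm 1 is an episodic learner with $\tilde O(PN+\varepsilon^{-k/2})$ bits and $\tilde O(n^\star)$ interactions. On every MOMDP, with probability at least $2/3$, it archives an $\varepsilon$-cover of $\tilde O(\varepsilon^{-k/2})$ deterministic policies.*
- *(b) Let $\varepsilon\le c$ and $N\ge\varepsilon^{-2m}$. Suppose a generative $PN$-bit learner archives at most $2^{\sqrt N}$ policies, and these form an $\varepsilon$-cover with probability at least $2/3$ on every MOMDP with $N$ pairs and $H=3$. Then it uses at least $cn^\star$ interactions in the worst case.*

Appendices B and C prove the two parts. Some bound on the archive is necessary in (b), since a learner could otherwise list all policies. The term $\varepsilon^{-k/2}$ in (a) stores one number per archived policy, much as MPFT stores their returns. It is smaller than $N$ in the regime of (b).

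| Objectives | Population-free interactions | $\gamma_m$ | Least $P$ giving $N\varepsilon^{-2}$ |
|---|---|---|---|
| 2, 3, 4 | $N\varepsilon^{-2}$ | irrelevant | $1$ |
| 5 | $N\varepsilon^{-5/2}$ | $19/16$ | $\varepsilon^{-8/19}$ |
| 6 | $N\varepsilon^{-3}$ | $7/5$ | $\varepsilon^{-5/7}$ |
| 9 | $N\varepsilon^{-9/2}$ | $67/32$ | $\varepsilon^{-80/67}$ |

## 6 Conclusion

With at most four objectives, a population brings no polynomial gain in the worst-case dependence on size or accuracy. With five or more, polynomially growing memory is necessary for the optimal rate. In every regime, an optimal use of memory is to divide it between critics at nearby preferences and a prioritized replay buffer.

## Appendix A: Algorithm Detail

### A.1 Proof of Lemma 4.1

Put $G=f+\frac12\|\cdot\|_2^2$ and $M=M_t(x)$. Then $M$ is the set of directions in which the second difference of $G$ at $x$ is at most $t$.

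*Part 1.* Subtract a supporting affine function at $x$, so that $G\ge0=G(x)$ and $G\le t$ on $x+M$. For $u,v\in\frac12M$, the second difference at $x+v$ in direction $u$ is at most $2t$. By convexity it is at most $t$ in direction $u/2$. Hence $\frac14M\subseteq M_t(x+v)$. If $v\in\frac18M$, then $-v\in\frac12M_t(x+v)$, and we may exchange the two points.

*Part 2.* Let $D(x)=\{p:G(x)+G^*(p)-p\cdot x\le t\}$ be the $t$-subdifferential. Its support function is
$$u\mapsto\inf_{\lambda>0}\frac{G(x+\lambda u)-G(x)+t}{\lambda}$$
(Rockafellar, 1970, §23). Normalize $G$ as in Part 1, which only translates $D(x)$. For $u\in\partial M$, we may choose the sign of $u$ so that $G(x+u)\ge t/2$. Considering $\lambda\le1$ and $\lambda\ge1$ separately shows that the support function is at least $t/2$ at $u$. It is nonnegative at $-u$. Therefore $D(x)-D(x)\supseteq\frac t2M^\circ$, where $M^\circ$ is the polar body. John's ellipsoid theorem gives $\operatorname{vol}D(x)\ge c\operatorname{vol}(D(x)-D(x))$ and $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge c$. Thus
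$$\operatorname{vol}D(x)\ge\frac{ct^k}{\operatorname{vol}M_t(x)}.$$

Return to the original $G$, and let $x\in\Omega_{\rho+1}$ and $p\in D(x)$. Then $z=x+p$ has norm at most $C\rho$. Write $z=\bar x+\bar p$ with $\bar p\in\partial G(\bar x)$, where $\bar x$ is the proximal point of $z$. We have
$$t\ge G(x)+G^*(p)-p\cdot x\ge(\bar p-p)\cdot(x-\bar x)=\|x-\bar x\|_2^2 .$$
So, given $z$, the point $x$ lies in a ball of radius $\sqrt t$. The map $(x,p)\mapsto(x,z)$ preserves volume. It follows that $\int_{\Omega_{\rho+1}}\operatorname{vol}D(x)\,dx\le C\rho^kt^{k/2}$, and hence
$$\int_{\Omega_{\rho+1}}\frac{dx}{\operatorname{vol}M_t(x)}\le C\rho^kt^{-k/2}.$$

Let $a=\theta/17$, and take a maximal disjoint family of sets $x_j+aM_t(x_j)$ with $x_j\in\Omega_\rho$. By Part 1, each contributes at least $(a/4)^k$ to the integral, which bounds their number. For any $x\in\Omega_\rho$, the set $x+aM_t(x)$ meets one of them. Applying Part 1 twice gives $M_t(x)\subseteq16M_t(x_j)$, so $x\in x_j+17aM_t(x_j)$. ∎

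### A.2 Proof of Proposition 4.2

Put $\theta=1/(64kd)$ and $t_\ell=L^2\delta_\ell^2\le1$. The blocks of level $\ell$ come from a cover of $\Omega_{\rho+1}$ by sets $x_B+\theta M_B$, where $M_B=M_{t_\ell}(x_B)$ is defined using $F$. Attach each target to a level-$d$ block covering it. Attach each block to a block of the previous level covering its center. Give $B$ a frame of $M_B$, so that $\kappa_B(F)\le kt_\ell$.

*Interpolation.* Use coordinates $x=x_B+\sum_iy_iu_i$. After subtracting a supporting affine function at $x_B$, any convex $g$ lies in $[0,\kappa_B(g)]$ on $\{\|y\|_1\le1\}$. It is therefore $2\kappa_B(g)$-Lipschitz for $\|\cdot\|_1$ on $\{\|y\|_1\le1/2\}$.

Apply this to $F/t_\ell$, and extend the result from the smaller set to a convex $C$-Lipschitz function $f$ on $\mathbb R^k$. Let $t=\theta^2/(4kL^2)$. Lemma 4.1, applied to $f$, covers $\Omega_1$ by at most $C(dL)^k$ sets $y_j+\frac1kM_t(y_j)$. Each lies in the convex hull of its $2k$ frame points.

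Suppose a request has $\|y\|_\infty\le1/(8k)$. Express it as a convex combination of the frame points of a set containing it. This defines $\lambda^x$. These points are within $\ell_1$-distance $2\sqrt{kt}=\theta/L$ of $y$, so the Lipschitz bound gives (b). In the original coordinates, the displacements lie in $(\theta/L)M_B$ and have $\ell_1$-norm at most $\delta_\ell$. After subtracting a supporting function at $y_j$, the function $f$ is nonnegative and is at most $t$ at the frame points. Hence $I_BF(x)-F(x)\le t\,t_\ell\le\delta_\ell^2$, proving (a).

*Location of requests.* Working upwards from the leaves, define $X_B$ as the union of the supports of the $\lambda^x$. We must check the assumed bound on $y$. Any request of $B$ is reached from $x_B$ by descending through centers to a target and then ascending through interpolation points. This takes at most $2d$ increments. Each lies in $\theta M_{B'}$, where $B'$ is $B$ or a descendant of $B$.

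Inductively $x_{B'}-x_B\in\frac18M_B$, so Lemma 4.1 gives $M_{B'}\subseteq M_{t_\ell}(x_{B'})\subseteq4M_B$. Every partial sum of increments thus lies in $8d\theta M_B=\frac1{8k}M_B$. This closes the induction and gives $\|y\|_\infty\le1/(8k)$. The same bound holds for every target below $B$.

*Property (c).* Let $\Sigma$ be the sum in (c). The reflection of the target through $x_B$ is a convex combination of the points $x_B\pm u_i$ with weights $\frac1{2k}\mp\frac{y_i}2\le\frac3{4k}$. Convexity gives $g(x_B)\le\frac3{8k}\Sigma$. Hence $\kappa_B(g)=\Sigma-2kg(x_B)\ge\Sigma/4$. ∎

### A.3 Proof of Lemma 4.3

Maintain numbers $W(e)$, initially 1. Put $W(s)=\max_aW(s,a)$, with $W=0$ at the terminal state, and act greedily. Divide the visits to each pair into stages of lengths $t_1=H$ and $t_{i+1}=\lfloor(1+1/H)t_i\rfloor$. Suppose a stage of length $t$ ends, and let $y_1,\dots,y_t$ be the values of $W$ seen at the next states. After that episode, update
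$$W(e)\leftarrow\min\Big\{W(e),\ \frac{(1+1/H)\sum_jy_j+3H\iota}{t}\Big\},$$
rounding up to a multiple of $1/K$.

Let $\mu_j$ be the conditional mean of $y_j$. Then $\mathbb E[e^{-y_j/H}\mid\text{past}]\le e^{-\mu_j/(H+1)}$. Except with probability $e^{-\iota}$ per stage, we therefore have $\sum_j\mu_j\le(1+1/H)(\sum_jy_j+H\iota)$. Since $W$ never increases, at all times
$$W(e)\ge\min\{1,\ (1+n_e)^{-1}+p_eW\}.$$
Backward induction gives $W(s_1)\ge\mathbb E^\pi[1/(1+n_{e_h})]$ for all $\pi$ and $h$.

Let $\Sigma_h$ be the sum of $W(e_h)$ over the $K$ episodes. The first stage of a pair contributes at most $H$. A later stage contributes at most $(1+1/H)^2\sum_jy_j+8H\iota$, where the sum is over the preceding stage. Each pair has at most $CH\log K$ stages. If layer $h$ has $N_h$ pairs, then
$$\Sigma_h\le(1+1/H)^2\Sigma_{h+1}+CN_hH^2\iota\log K .$$
Thus $\Sigma_1\le CNH^2\iota\log K$. The final $W(s_1)$ is at most $\Sigma_1/K$, which is at most $1/n$ for some $K=\tilde O(Nn)$. ∎

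## Appendix B: Proof of the Upper Bound

### B.1 Notations and Basic Estimates

Fix a phase and a path $B_1,\dots,B_d$. The constants $C$ in this appendix's error bounds do not depend on $c_0$ or $\theta_0$. We repeatedly use $\delta^2\ge\varepsilon$.

Induction in (3) gives $U_\ell\ge0$, $\hat Q_\ell\le\hat V_\ell$ and
$$0\le R_\ell\le2\delta_\ell. \tag{4}$$

Let $\bar y$ be the average of $n\ge1$ i.i.d. variables in $[0,D]$ with mean $\mu$, and let $\eta\le1$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\bar y-\mu|\le\eta\mu/2+\beta\quad\text{for every }\beta\ge2D\iota/(\eta n).$$
This implies $\mu\le(1+\eta)(\bar y+\beta)\le(1+2\eta)\mu+4\beta$.

The residuals and priorities on layer $h+1$ are fixed before the run for layer $h$. We may therefore apply this estimate to $\hat p_eR_\ell$ and $\hat p_ew$, with a union bound over $n_e$. The case $n_e=0$ is covered because then $\beta_{\ell,e}\ge2\delta_\ell$. Applying it also to the replay draws, conditionally on $\hat p_e$, gives
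$$\hat p_eR_d\le Y_d\le(1+2\eta_d)\hat p_eR_d+8\zeta\hat p_ew .$$
The whole algorithm involves at most $(2N\iota/\varepsilon)^C$ such events. With probability at least $2/3$, all of them hold and all calls to Explore succeed. Assume this from now on. Then
$$0\le U_\ell-p_eR_\ell\le C\big(\eta_\ell\,p_eR_\ell+\beta_{\ell,e}+b+\mathbf 1_{\ell=d}\,\zeta p_ew\big). \tag{5}$$

Define
$$z_e=\sum_{\ell=0}^d(\beta_{\ell,e}+b),\qquad Z(s)=\max_\pi\mathbb E^\pi\Big[\sum_hz_{e_h}\,\Big|\,s\Big],$$
where the sum runs from $s$ to termination. The function $Z$ is excessive for every policy. Lemma 4.3 gives $\mathbb E^\pi\beta_{\ell,e_h}\le b$, so $Z(s_1)\le4Hdb$.

For a target $x$ of the leaf, let $X_{d+1}=x$ and draw $X_\ell\sim\lambda^{X_{\ell+1}}$ for $\ell=d,\dots,1$. Each $X_\ell$ has mean $x$. Put
$$j_\ell(s)=\mathbb EV(X_\ell,s)-V(x,s),\qquad\Gamma(s)=\sum_{\ell=1}^d\frac{\kappa_{B_\ell}(V(\cdot,s))}{L^2\delta_\ell^2}.$$
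Note that $\Gamma$ is the same for all targets of the leaf. Finally, let $S_xf(s)$ be the expected sum of $f$ over the states that $\pi_x$ visits strictly after $s$.

**Lemma B.1 (Curvature Along Trajectories).** *Each $j_\ell$ is $\pi_x$-excessive, and*
$$j_d\le L\delta^2\Gamma,\qquad\sum_{\ell=1}^d\frac{j_\ell}{\delta_\ell^2}\le2L\Gamma,\qquad S_x\Gamma\le4H\Gamma .$$
*At the initial state, $j_\ell(s_1)\le C\delta_\ell^2$ and $\Gamma(s_1)\le Cd$.*

*Proof.* Let $g_s=V(\cdot,s)-V^{\pi_x}(\cdot,s)$. It is convex, nonnegative and zero at $x$, and $j_\ell(s)=\mathbb Eg_s(X_\ell)$. Thus (1) gives the first claim. Proposition 4.2(b) gives $j_\ell(s)\le\sum_{i\ge\ell}\kappa_{B_i}(g_s)/L$, which yields the first two inequalities.

The sum of $g_s$ over the frame points of $B_\ell$ is $\pi_x$-excessive by (1). By Proposition 4.2(c), it lies between $\kappa_{B_\ell}(g_s)$ and $4\kappa_{B_\ell}(g_s)$. This gives the third inequality.

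By (2), replacing $F$ with $\Phi$ changes a Jensen gap or a value of $\kappa$ by at most $C\varepsilon$. The bounds at $s_1$ now follow from Proposition 4.2(a). ∎

*Remark.* We use (2) only through this last observation. It also holds in the first phase, where $F=0$ and $\varepsilon>1/2$. Indeed, $\Phi$ is Lipschitz and the points in each such expression are within distance $C$ of each other.

### B.2 Accuracy at the Targets

**Lemma B.2 (Pessimism).** *For $\ell\ge1$ we have $\hat V_\ell\le V$, and the slack $E_\ell=r_e+p_e\hat V_\ell-\hat Q_\ell$ is nonnegative. For a target $x$, with $\bar R_\ell(s)=\mathbb ER_\ell(X_{\ell+1},s)$,*
$$E_{d+1}(x,e)\le C\Big(z_e+\sum_{\ell=1}^d\eta_\ell\,p_e\bar R_\ell+\zeta p_ew\Big). \tag{6}$$

*Proof.* Rewards are affine in $x$, so $E_{\ell+1}=I_\ell E_\ell+U_\ell-p_eR_\ell$, with $I_0E_0=0$. Summing (5) gives nonnegativity and (6). The term $\eta_0p_eR_0\le2b$ is absorbed in $z_e$.

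For $\hat V_{\ell+1}\le V$, use induction on $\ell$ and then backward induction on the layer. Nonnegative slack gives $\hat Q_{\ell+1}\le Q$. The second term of the maximum in (3) is at most $-\delta_0\le V$ when $\ell=0$. For $\ell\ge1$ it is at most $I_\ell V-2\delta_\ell\le V-\delta_\ell$. ∎

**Lemma B.3 (Target Error).** *For small $c_0$, both $\hat V_{d+1}(x,s_1)$ and $V^{\hat\pi_x}(x,s_1)$ lie in $[\Phi(x)-Cc_0\varepsilon,\ \Phi(x)]$ for every target $x$.*

*Proof.* Let $G_x(s)=\mathbb E^{\pi_x}[\sum_hE_{d+1}(x,e_h)\mid s]$, which is $\pi_x$-excessive. Unrolling the Bellman equation along $\pi_x$ gives
$$V(x,s)-\hat V_{d+1}(x,s)\le V(x,s)-\max_a\hat Q_{d+1}(x,(s,a))\le G_x(s). \tag{7}$$
The $\bar R_i$ are nonnegative and telescope. Hence, for $\ell\ge1$,
$$\bar R_\ell\le\sum_{i=\ell}^d\bar R_i=\mathbb E\hat V_\ell(X_\ell,\cdot)-\hat V_{d+1}(x,\cdot)\le j_\ell+G_x. \tag{8}$$
Insert this in (6), sum along $\pi_x$, and use excessivity. The coefficient of $G_x$ on the right is $CH\sum_{\ell\ge1}\eta_\ell\le Cc_0$, so that term can be absorbed. We obtain
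$$G_x\le C\Big(Z+Hb\sum_{\ell=1}^d\frac{j_\ell}{\delta_\ell^2}+\zeta S_xw\Big). \tag{9}$$

*The priorities.* Put $\Lambda=Z+L\delta^2\Gamma$. We have $\bar R_d=R_d(x,\cdot)$ and $Hb\le\delta^2$, and $Z\ge b$ at nonterminal states. So (8), (9) and Lemma B.1 give
$$w\le C_1\Lambda+C_1\zeta\max_xS_xw$$
for some constant $C_1$, with the maximum over targets of the leaf. Also $S_x\Lambda\le4H\Lambda$ for all these targets, and $8C_1H\zeta\le1$ for small $c_0$. Backward induction on the layer yields $w\le2C_1\Lambda$.

*The value.* Evaluate (9) at $s_1$. Since $\zeta L\delta^2=b$, we get $G_x(s_1)\le CHdb$. Together with (7), this proves the claim for $\hat V_{d+1}$.

*The policy.* Using (4) and $w\le3\delta$ directly in (6) gives, at every state,
$$G_x\le CZ+CHb/\delta\le CZ+\delta .$$
The second term of the maximum in (3) is at most $V-\delta$. By (7), $\hat V_{d+1}$ therefore exceeds $\max_a\hat Q_{d+1}$ by at most $(G_x-\delta)_+\le CZ$. For $e=(s,\hat\pi_x(s))$, nonnegative slack now gives
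$$\hat V_{d+1}(x,s)\le r_e(x)+p_e\hat V_{d+1}(x,\cdot)+CZ(s).$$
Sum this along $\hat\pi_x$. Since $Z$ is excessive, $V^{\hat\pi_x}(x,s_1)\ge\hat V_{d+1}(x,s_1)-CHZ(s_1)$. The total loss is at most $CH^2db=Cc_0\varepsilon$. ∎

### B.3 Proof of Theorem 5.1(a)

*Coverage.* Choose $c_0$ so that the error in Lemma B.3 is at most $\theta_0\varepsilon$, and record values to that precision. Then $\Phi$ itself is a valid choice in Stage 4. The chosen function $F'$ is within $4\theta_0\varepsilon$ of $\Phi$ at all targets.

Every point of $\Omega_\rho$ has the form $x'=x+\sum_iy_iu_i$, where $x$ and $x\pm u_i$ are targets and $\|y\|_\infty\le\theta_0\le1/k$. For any convex $g$, subtracting a supporting function at $x$ shows that
$$\Big|g(x')-g(x)-\sum_iy_i\frac{g(x+u_i)-g(x-u_i)}2\Big|\le2k\theta_0\,\kappa(g). \tag{10}$$
For this frame, $\kappa(\Phi)\le C\varepsilon$ and hence $\kappa(F')\le C\varepsilon$. Applying (10) to both functions gives $|F'(x')-\Phi(x')|\le C\theta_0\varepsilon$.

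Next take $g=\Phi-V^{\hat\pi_x}(\cdot,s_1)\ge0$. It has $g(x)\le\theta_0\varepsilon$ and $\kappa(g)\le C\varepsilon$, so $g(x\pm u_i)\le C\varepsilon$. Then (10) gives $g(x')\le C\theta_0\varepsilon$. For small $\theta_0$, the next phase therefore satisfies (2). The last phase produces an $\varepsilon$-cover, since $\Omega_1$ contains all preferences.

*Memory.* The current path holds $\tilde O(L^kN)$ numbers. Since $\delta^2<4\varepsilon L^{(k-1)/2}$, we have $P'\le1+\iota L\delta^4/b^2=\tilde O(L^k)$. The recorded values of all phases take $\tilde O(\varepsilon^{-k/2})$ bits. They determine $F$, the forest and the interpolation weights, once selection rules are fixed. Finally, $L^k\le P$.

*Interactions.* Step $\ell$ is executed $\tilde O(2^{k\ell})$ times, and each execution costs $\tilde O(N\delta_\ell^3/\varepsilon^2)$. A phase therefore costs
$$\tilde O\Big(N\varepsilon^{-2}\Big(1+L^{-3}\sum_{\ell=1}^d2^{(k-3)\ell}\Big)\Big).$$
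For $k\le3$ this is $\tilde O(N\varepsilon^{-2})$. For $k\ge4$, use $2^{d-1}=1/(L\delta)\le(\varepsilon L^{(k+3)/2})^{-1/2}$. The second term becomes
$$\tilde O\big(N\varepsilon^{-(k+1)/2}L^{-(k^2+3)/4}\big).$$
This is $\tilde O(N\varepsilon^{-m/2}P^{-\gamma_m})$ when $L=P^{1/k}$, and $\tilde O(N\varepsilon^{-2})$ otherwise. Summing over phases completes the proof. ∎

## Appendix C: Proof of the Lower Bound

Symbols introduced here are local to this appendix. In both constructions, $s_1$ has one action, which leads uniformly to one of $N'=\lfloor N/5\rfloor$ decision states. Decision state $i$ has actions $a=\pm1$. Only layer 3 gives rewards. Unreachable states pad the number of pairs to $N$.

### C.1 The Statistical Term

Draw independent uniform signs $\sigma_i$. Action $a$ at $i$ leads, with probability $\frac12+6\varepsilon a\sigma_i$, to a state paying $1/3$ in every objective. Otherwise it leads to a state paying zero. An $\varepsilon$-optimal policy chooses $a\ne\sigma_i$ with average probability at most $1/4$.

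Reveal the index of such a policy in the archive, or report that none exists. This takes at most $\sqrt N+1$ bits. Use its actions to guess $\sigma$, and guess at random on failure. The expected error rate is at most $1/3$. By Fano's inequality applied to each coordinate, this requires $cN$ bits of information about $\sigma$. Each interaction supplies at most $C\varepsilon^2$ bits. Hence $cN\varepsilon^{-2}$ interactions are necessary.

### C.2 The Hard Instance for the Memory Term

We may now assume $\varepsilon^{-m/2}P^{-\gamma_m}>\varepsilon^{-2}$. Then $k\ge4$ and $P\le\varepsilon^{-2}$. We choose a small constant $\alpha$, then a small constant $c_1$, and then take $\varepsilon$ small. Until the final count, $C$ and $c$ do not depend on these choices, while constants implied by $\asymp$ and $\gtrsim$ may. Set
$$T=\lceil24P/\alpha^3\rceil,\qquad q=\lceil T^{1-1/k}\rceil,\qquad n=\lfloor c_1\varepsilon^{-1/2}q^{-1/4}\rfloor .$$
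Then $n^4\gtrsim\varepsilon^{-2/k}$, $qn^4\le\varepsilon^{-2}$, and
$$\frac{n^k}{T}\cdot qn\asymp\varepsilon^{-m/2}P^{-\gamma_m}. \tag{11}$$
In particular, $n$ and $n^k/T\gtrsim n^3$ are large. We test the preferences $x=z/(kn)$ for $z\in\mathcal Z=\{1,\dots,n\}^k$. Define
$$\psi(u)=2^{-k-1}\sum_{j=0}^{k+2}(-1)^j\binom{k+2}j|u-j| .$$
This is a nonzero multiple of the $k$-th finite difference of a hat function. It is supported on $[0,k+2]$ and is orthogonal to polynomials of degree less than $k$.

**Lemma C.1 (Nearly Orthogonal Ridges).** *There is a distribution of $(g,t)\in[-1,1]^k\times[-kn,kn+k+2]$, with at most $2n^{2k}+1$ atoms, for which $\psi_z=\psi(g\cdot z+t)$ has the following properties. The value $v=\mathbb E\psi_z^2$ is independent of $z\in\mathcal Z$ and lies in $[c/n,C/n]$. For $D=\|z-z'\|_\infty\ge1$,*
$$|\mathbb E\psi_z\psi_{z'}|\le\frac C{nD^{k+1}},\qquad\mathbb E\psi_z^2\psi_{z'}^2\le\frac C{nD}.$$

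*Proof.* First take $t$ uniform, and let the coordinates of $g$ be independent with a fixed smooth density supported in $[-1,1]$. Given $g$, the variable $g\cdot z+t$ has density $1/(2kn+k+2)$ on the support of $\psi$. This proves the claim about $v$ and gives
$$\mathbb E\psi_z\psi_{z'}=\frac1{2kn+k+2}\int\psi(u)\,\mathbb E_g\psi\big(u+g\cdot(z'-z)\big)\,du .$$
Condition on all coordinates of $g$ except one where $|z_i-z_i'|=D$. The density of $u+g\cdot(z'-z)$ is then at most $C/D$, and its $k$-th derivative is at most $C/D^{k+1}$ in absolute value. Subtracting its Taylor polynomial of degree $k-1$ proves the first bound. The same identity for $\psi^2$ proves the second. At most $2n^{2k}$ moments are involved, so Carathéodory's theorem gives a finitely supported distribution that preserves them. ∎

Layer 3 has a state $(g,t,j)$ for every atom and every $0\le j\le k+2$. Its two actions have scalarized rewards
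$$\frac16\pm\frac{g\cdot z+t-j}{C_2n},\qquad C_2=6(3k+2).$$
These are affine in $x$ and lie in $[0,1/3]$ at the vertices of the simplex, so they define valid reward vectors. The optimal value of the state is $\frac16+|g\cdot z+t-j|/(C_2n)$. This layer has at most $C\varepsilon^{-k}\le N/2$ pairs.

Each decision state $i$ independently receives $qn$ independent atoms $(g_{i\nu},t_{i\nu})$ and a vector $\sigma_i$ of $qn$ independent uniform signs. Action $a$ draws $\nu$ uniformly. It then draws $j\sim\mathrm{Bin}(k+2,\frac12)$ conditioned on $(-1)^j=a\sigma_{i\nu}$, and moves to $(g_{i\nu},t_{i\nu},j)$. Consequently,
$$Q(x,(i,+1))-Q(x,(i,-1))=\Delta\,\xi_i(z),\qquad\xi_i(z)=\frac1{\sqrt{qnv}}\sum_\nu\sigma_{i\nu}\psi(g_{i\nu}\cdot z+t_{i\nu}).$$
Here $\Delta=\sqrt{qnv}/(C_2qn^2)\ge c/(\sqrt q\,n^2)\ge2\varepsilon/\alpha$, if $c_1$ is small enough.

For a policy $\pi$, put $y_i=\pi(+1|i)-\pi(-1|i)$. Its suboptimality at $z$ is at least $\frac{\Delta}{2N'}\sum_i(|\xi_i(z)|-y_i\xi_i(z))$. We say that $\pi$ *serves* $z$ if it is $\varepsilon$-optimal there. In that case,
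$$\sum_iy_i\xi_i(z)\ge\sum_i|\xi_i(z)|-\alpha N'. \tag{12}$$

### C.3 Each Epoch Serves Few Preferences

Divide the run into epochs of $\lfloor\alpha^2N'qn\rfloor$ interactions, and consider the first $\lfloor n^k/T\rfloor$ epochs. For each epoch and each $i$, draw in advance the sequence of indices $\nu$ used by successive queries at $i$. Draw all other sampling randomness in advance too. Given these draws and the atoms, a query reveals at most one sign.

For a given epoch, let $\sigma_i'$ agree with $\sigma_i$ at the first $\lfloor\alpha qn\rfloor$ indices drawn for $i$, and be zero elsewhere. For $W\subseteq\mathcal Z$ with $|W|=T$, write $\xi_i=(\xi_i(z))_{z\in W}=A_i\sigma_i$, where $A_i$ is a $T\times qn$ matrix. Let $K_i=A_iA_i^\top$. Let $\Pi_i$ be the orthogonal projection onto the eigenspaces of $K_i$ with eigenvalues above $1/\alpha$.

**Lemma C.2 (Typical Instances).** *With probability at least $0.9$, for every epoch and every $W$,*
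$$\sum_i\|\xi_i\|_1\ge(c-\alpha)N'T,\qquad\sum_i\|\xi_i\|_2^2\le2N'T,$$
$$\sum_i\|\Pi_i\xi_i\|_2^2\le C\alpha N'T,\qquad\sum_i\|A_i\sigma_i'\|_2^2\le2\alpha N'T .$$

*Proof.* Each entry of $K_i$ is a normalized sum of $qn$ independent terms. Lemma C.1 and boundedness of $\psi$ give $\mathbb EK_i(z,z)^2\le C$. Off the diagonal, they give
$$\mathbb EK_i(z,z')^2\le CD^{-2k-2}+\frac C{qD}.$$
Any $T$ lattice points satisfy $\sum_{z'\ne z}1/D\le CT^{1-1/k}\le Cq$. Hence $\mathbb E\operatorname{tr}K_i^2\le CT$, and
$$\mathbb E\|\Pi_i\xi_i\|_2^2=\mathbb E\operatorname{tr}(\Pi_iK_i)\le\alpha\,\mathbb E\operatorname{tr}K_i^2\le C\alpha T .$$
Next, $\mathbb E\xi_i(z)^2=1$ and $\mathbb E\xi_i(z)^4\le3\mathbb EK_i(z,z)^2\le C$. Hölder's inequality gives $\mathbb E|\xi_i(z)|\ge c$. Each sign is retained in $\sigma_i'$ with probability at most $\alpha$, so $\mathbb E\|A_i\sigma_i'\|_2^2\le\alpha T$.

In each of the four sums, the terms are independent over $i$ and lie in $[0,Cqn^2T]\subseteq[0,C\varepsilon^{-2}T]$. By Hoeffding's inequality, a deviation of $\alpha N'T$ has probability at most $2\exp(-c\alpha^2N\varepsilon^4)$. There are at most $n^{k(T+1)}$ choices of epoch and $W$. The union bound succeeds because $T\le25\alpha^{-3}\varepsilon^{-2}$ and $N\ge\varepsilon^{-10}$. ∎

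**Lemma C.3 (Progress per Epoch).** *With probability at least $0.8$, the policies archived during any one epoch together serve fewer than $T$ points of $\mathcal Z$.*

*Proof.* Condition on everything except the signs, including the learner's seed. Fix an epoch and a memory state, and run the learner through that epoch from that state. Also fix $W$ and, for each $z\in W$, a position among the first $2^{\sqrt N}$ policies that this run outputs. Let $y_i\in[-1,1]^T$ collect the decisions of these policies at state $i$, using zero for missing policies.

Call $i$ *heavy* if it is queried more than $\alpha qn$ times, and *light* otherwise. At most $\alpha N'$ states are heavy. Reveal all $\sigma_i'$ at the start, and reveal all of $\sigma_i$ when $i$ becomes heavy. The revealed signs determine the run, and hence the $y_i$ and the light states. Conditionally on them, the remaining signs are independent and uniform. Consider
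$$\Xi=\sum_{i\text{ light}}\big\langle y_i,\ (1-\Pi_i)A_i(\sigma_i-\sigma_i')\big\rangle .$$
Since $\|A_i^\top(1-\Pi_i)y_i\|_2^2\le T/\alpha$, Hoeffding's inequality gives
$$\Pr[\Xi>\alpha N'T]\le\exp(-\alpha^3N'T/2)\le\exp(-\alpha^3NT/12).$$
We fixed at most $n^k\cdot2^{PN}\cdot n^{kT}\cdot2^{T\sqrt N}$ possible choices, and $PN\le\alpha^3NT/24$. So, with probability at least $0.9$, we have $\Xi\le\alpha N'T$ for all of them. This includes the memory state that the actual run reaches.

Intersect this event with that of Lemma C.2. For light $i$, decompose
$$\xi_i=\Pi_i\xi_i+(1-\Pi_i)A_i\sigma_i'+(1-\Pi_i)A_i(\sigma_i-\sigma_i').$$
By Cauchy–Schwarz and Lemma C.2, the first two terms contribute at most $C\sqrt\alpha\,N'T$ to $\sum_i\langle y_i,\xi_i\rangle$. The heavy states likewise contribute at most $\sqrt{2\alpha}\,N'T$. Therefore
$$\sum_i\langle y_i,\xi_i\rangle\le C\sqrt\alpha\,N'T .$$
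If the selected policies served all of $W$, then (12) would make this sum at least $(c-2\alpha)N'T$. For a sufficiently small constant $\alpha$, this is impossible. ∎

### C.4 Proof of Theorem 5.1(b)

An $\varepsilon$-cover serves all $n^k$ points of $\mathcal Z$. By Lemma C.3, a learner that always stops before the end of epoch $\lfloor n^k/T\rfloor$ fails with probability at least $0.8$ on the random instance, and hence on some fixed instance. A correct learner therefore needs at least
$$\big(\lfloor n^k/T\rfloor-1\big)\lfloor\alpha^2N'qn\rfloor\ge cN\varepsilon^{-m/2}P^{-\gamma_m}$$
interactions, by (11). Combining this with Appendix C.1 proves the theorem. ∎

## Appendix D: Discussion and Limitations

The bounds match in $N$, $\varepsilon$ and $P$, up to logarithmic factors, for fixed $m$ and $H$ and for $N\ge\varepsilon^{-2m}$. We have not optimized the polynomial dependence on $H$, and the optimal dependence may itself vary with memory. We count interactions and retained bits, and make no claim about running time.

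The upper bound is tabular and does not show that MPFT itself attains the optimal rate. The lower bound places no restriction on the representation or the update rule. It therefore also applies to neural policies and replay buffers, provided their total size fits the memory budget.
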